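# Dimension-Free Accelerated Stochastic Zeroth-Order Quasar-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth $\tau$-quasar-convex function on $\mathbb R^d$ from stochastic function values, under a strong growth condition with constants $(\rho,\sigma^2)$. Gbaguidi and Hermant proved an accelerated rate that is proportional to $d$ in the Euclidean setting. Under the same assumptions, we show that
$$O\Big(\frac{\rho R}{\tau}\sqrt{\frac{DS}{\varepsilon}}+\frac{D\sigma^2R^2}{\tau^2\varepsilon^2}\Big)$$
evaluations suffice. Here $R$ is the initial distance to a solution, $S$ bounds the trace and norm of the Hessian, and $D\le d$ is an effective dimension at scale $\tau^2\varepsilon/R^2$. The bound is never worse than the earlier one, and it is independent of $d$ when $S$ is. The method samples isotropic directions and needs no knowledge of where the curvature lies. We also prove that both terms are optimal up to logarithms, spectrum by spectrum, in explicit parameter ranges.

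**Key words.** Non-convex optimization, zeroth-order optimization, effective dimension, lower bounds

**MSC codes.** 90C15, 90C26, 90C56

## 1. Introduction

We are interested in the problem
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E_\xi[f(x,\xi)],$$
when one can draw independent samples $\xi$ and evaluate each $f(\cdot,\xi)$ at two points. Let $x^*$ be a minimizer and $f^*=f(x^*)$. We count the evaluations needed to find $\hat x$ with $f(\hat x)-f^*\le\varepsilon$. Convexity is replaced by the following condition [11, 12].

**Assumption 1.** For some $\tau\in(0,1]$ and all $x$, $\ \langle\nabla f(x),x-x^*\rangle\ge\tau(f(x)-f^*)$.

**Zeroth-order acceleration.** For $L$-smooth convex functions, momentum with random finite differences needs $O(dR\sqrt{L/\varepsilon})$ evaluations [10, 15]. For quasar-convex functions, Farzin et al. [8] gave a non-accelerated rate. Gbaguidi and Hermant [9] then obtained $O(dR\sqrt{L/\varepsilon}/\tau)$ by adapting the continuized method of [7, 18]. Their theorem also covers noise and mirror steps. In the Euclidean setting, both its optimization term and its noise term carry the factor $d$.

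**Removing the dimension.** This factor is necessary when the curvature is isotropic [5, 6], but Hessian spectra often decay. Trace conditions give dimension-free rates for stationary points or under the Polyak–Łojasiewicz inequality [14, 16, 22]. Yue et al. [19] give accelerated rates with weak dimension dependence for convex quadratics and for convex functions with Lipschitz Hessian. These results do not bound the optimality gap of a quasar-convex function.

**The difficulty with quasar-convexity.** The usual Lyapunov function contains $\|z_k-x^*\|^2$, where $z_k$ is the momentum sequence. This term collects the noise of all $d$ coordinates. For a convex function one could compare with another near-optimal point, but Assumption 1 only provides an inequality at $x^*$. We measure $z_k-x^*$ with the matrix $H(H+\lambda I)^{-1}$, where $H$ describes the curvature and appears only in the proof. Half of the quasar-convexity inequality then pays for the directions that this matrix ignores. Such resolvent weights are classical in least-squares regression [4, 21].

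**Contributions.** Theorem 3.2 strengthens the main theorem of [9]. It replaces $dL$ by $S$ in every prox setup, and it replaces the remaining Euclidean factor $d$ by $D$. Theorem 3.3 gives matching lower bounds. Its second part shows that the product $\sqrt{DS}$ is necessary even for fast-decaying spectra. The proof builds a non-convex function that keeps the gradient large for a long time, so that multiplicative noise acts as additive noise.

## 2. A zeroth-order method with random momentum

We write $\|\cdot\|$ for the Euclidean norm. Let $p\in[1,2]$ and $1/p+1/q=1$. Let $V(x,y)=\mathsf h(y)-\mathsf h(x)-\langle\nabla \mathsf h(x),y-x\rangle$, where $\mathsf h$ is differentiable and $1$-strongly convex for $\|\cdot\|_p$.

### 2.1. Our method

For $v\sim\mathcal N(0,I_d)$ and $\alpha>0$, set
$$g_\alpha(x,v,\xi)=\frac{f(x+\alpha v,\xi)-f(x,\xi)}{\alpha}\,v .$$
Given positive numbers $\gamma,S,D$, define
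$$b_k=\frac{\tau S\gamma^2}{4D}(k+1),\qquad A_k=\frac{\tau^2S\gamma^2}{16D}k(k+1).$$
These weights satisfy
$$A_{k+1}=A_k+\tfrac\tau2b_k,\qquad Db_k^2\le S\gamma^2A_{k+1}.\tag{2.1}$$
Draw independent $v_k$, $\xi_k$ and standard exponential variables $E_k$. Start from $y_0=z_0=x_0$ and iterate
$$y_k=z_k+e^{-4E_k/(\tau k)}(x_k-z_k)\ \ (k\ge1),\qquad g_k=g_\alpha(y_k,v_k,\xi_k),\qquad x_{k+1}=y_k-\gamma g_k.$$
The sequence $z_k$ follows one of three rules:

- **(Eu)** Euclidean step: $z_{k+1}=z_k-b_kg_k$.
- **(Mi)** Mirror step: $z_{k+1}=\arg\min_z\{b_k\langle g_k,z\rangle+V(z_k,z)\}$.
- **(An)** Anchor: $z_{k+1}=x_0$.

After $N$ iterations, that is $2N$ evaluations, the output is $\hat x=x_N+\alpha v_N$.

The coupling of a gradient step with a mirror step follows [9, 10], and the random mixing follows [7, 18]. Our weights are deterministic, so the Itô formula can be replaced by an identity for exponential variables, also used in [20].

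**Proposition 2.1.** For $F\in C^1$, conditionally on $(x_k,z_k)$,
$$A_k\mathbb EF(y_k)=A_kF(x_k)+b_k\mathbb E\langle\nabla F(y_k),z_k-y_k\rangle .$$

*Proof.* Both sides vanish for $k=0$. For $k\ge1$, let $c=4/(\tau k)=b_k/A_k$, $y(t)=z_k+e^{-ct}(x_k-z_k)$ and $\phi(t)=F(y(t))$. Then $\phi'(t)=c\langle\nabla F(y(t)),z_k-y(t)\rangle$, and
$$\mathbb E\phi(E_k)-\phi(0)=\int_0^\infty\phi'(t)e^{-t}dt=\mathbb E\phi'(E_k).\qquad\square$$

### 2.2. Analysis tools: curvature and smoothing

The other two assumptions are those of [9].

**Assumption 2.** Each $\nabla f(\cdot,\xi)$ is $L(\xi)$-Lipschitz, and $\mathbb EL(\xi)^2\le L^2$.

**Assumption 3.** For some $\rho\ge1$, $\sigma\ge0$ and all $x$, $\ \mathbb E\|\nabla f(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2+\sigma^2$.

**Definition 2.2.** A function $F$ has *curvature at most $K$* if $\nabla F$ is $K$-Lipschitz and $\operatorname{tr}\nabla^2F\le K$ almost everywhere. A matrix $H\succeq0$ is an *envelope* of $f$ if
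$$\langle\nabla f(x),e\rangle^2\le2(f(x)-f^*)\langle e,He\rangle\qquad\text{for all }x,e.$$
Its effective dimension at scale $\lambda>0$ is $D_H(\lambda)=\operatorname{tr}H(H+\lambda I)^{-1}\le d$.

The envelope condition is a matrix form of weak smoothness [11]. It holds whenever $\nabla^2f\preceq H$, because the polynomial $t\mapsto f(x)-f^*+t\langle\nabla f(x),e\rangle+\frac{t^2}2\langle e,He\rangle$ is then nonnegative.

From now on, $f$ has curvature at most $S$ and envelope $H$. This is not an additional assumption, since $S=dL$ and $H=LI$ are always valid.

Let $f_\alpha(x)=\mathbb Ef(x+\alpha v)$ and $\bar f=f_\alpha-f^*\ge0$. The next two lemmas are proved in Appendix A.

**Lemma 2.3.** The function $f_\alpha$ has curvature at most $S$ and an $L$-Lipschitz gradient. We have $\mathbb Eg_\alpha(x,v,\xi)=\nabla f_\alpha(x)$ and $\|\nabla f_\alpha(x)-\nabla f(x)\|^2\le\alpha^2L^2d$. Moreover,
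$$\langle\nabla f_\alpha(x),e\rangle^2\le2\bar f(x)\langle e,He\rangle,\qquad\langle\nabla f_\alpha(x),x-x^*\rangle\ge\tau\bar f(x)-\alpha^2S.$$

Put $\Lambda=\max\{1,dL/S,d/D\}$, where the last entry is needed only for (Eu). Define
$$\sigma_\alpha^2=\sigma^2+7\rho(\alpha Ld\Lambda)^2,\qquad W(y)=2\rho\|\nabla f_\alpha(y)\|^2+\sigma_\alpha^2 .$$

**Lemma 2.4.** Let $g=g_\alpha(y,v,\xi)$.

(i) If $F$ has curvature at most $K$ and $\nabla F$ is $\ell$-Lipschitz with $d\ell\le\Lambda K$, then for all $x$ and $c>0$,
$$\mathbb EF(x-cg)\le F(x)-c\langle\nabla F(x),\nabla f_\alpha(y)\rangle+3Kc^2W(y).$$

(ii) If $D^2\ge\mathbb E\|v\|_q^4$, then $\frac12\mathbb E\|g\|_q^2\le3DW(y)$.

## 3. Convergence results

Let $R\ge\|x_0-x^*\|$. For $\lambda>0$, choose $D$ and $\Theta$ according to the rule used for $z_k$:
$$\begin{array}{lll}
\text{(Eu)}&D\ge\max\{1,D_H(\lambda)\},&\Theta=R^2/2,\\
\text{(Mi)}&D\ge(\mathbb E\|v\|_q^4)^{1/2},&\Theta\ge V(x_0,x^*),\\
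\text{(An)}&D=S/\lambda,&\Theta=R^2/2.
\end{array}\tag{3.1}$$

**Theorem 3.1.** Let Assumptions 1–3 and (3.1) hold. If $\gamma\le1/(12\rho S)$ and $\lambda A_N\le\tau^2/6$, then
$$\mathbb Ef(\hat x)-f^*\le\frac{32D\Theta}{\tau^2S\gamma^2N(N+1)}+4S\gamma^2\sigma_\alpha^2(N+2)+\frac{4\alpha^2S}\tau .$$

*Sketch of proof.* For (Eu), the Lyapunov function is
$$A_k\bar f(x_k)+\tfrac12\langle z_k-x^*,H(H+\lambda I)^{-1}(z_k-x^*)\rangle.$$
The noise enters its two parts with the factors $S$ and $D$. The ignored directions cost a factor of at most $2$ over the whole run. See Section 4.1.

Tuning the parameters gives our main result.

**Theorem 3.2.** Let Assumptions 1–3 hold. For $\varepsilon>0$, take $\lambda=\tau^2\varepsilon/(48\Theta)$ in (3.1), and let
$$N\ge\max\Big\{\frac{136\rho}\tau\sqrt{\frac{DS\Theta}\varepsilon},\ \frac{3072\,D\Theta\sigma^2}{\tau^2\varepsilon^2}\Big\},\qquad\gamma^2=\frac{128D\Theta}{S\tau^2\varepsilon N(N+1)},$$
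$$0<\alpha\le\min\Big\{\sqrt{\frac{\tau\varepsilon}{16S}},\ \frac{\tau\varepsilon}{147Ld\Lambda}\sqrt{\frac N{\rho D\Theta}}\Big\}.$$
Then $\mathbb Ef(\hat x)-f^*\le\varepsilon$.

The method uses the numbers $S$ and $D$, but never the matrix $H$. For (Eu) and (An), the quantities $d$ and $L$ affect only the smoothing parameter.

**Comparison with Gbaguidi and Hermant [9].** Let $\kappa_d\asymp\min\{q,\log d\}\,d^{2/q-1}$. At a fixed confidence level, their Theorem 3.3 uses on the order of
$$\frac{\rho d}\tau\sqrt{\frac{\kappa_dL\Theta}\varepsilon}+\frac{\rho^2d\kappa_d\sigma^2\Theta}{\tau^2\varepsilon^2}$$
evaluations. For finite $r\in[2,q]$, we have $\mathbb E\|v\|_q^4\le(\mathbb E\|v\|_r^{2r})^{2/r}\le4r^2d^{4/r}$. Taking $r=\min\{q,2\log d\}$ for $d\ge3$ shows that (Mi) allows $D=O(d\kappa_d)$.

With $S=dL$, Theorem 3.2 and Markov's inequality therefore recover their bound, without the factor $\rho^2$. Averaging $m$ samples per step replaces $\sigma^2$ by $\sigma^2/m$, which also recovers their iteration count. The substantial gain comes from $S\ll dL$ and $D\ll d$; see Table 1.

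| Setup | Gbaguidi and Hermant [9] | Theorem 3.2 |
|---|---|---|
| $p=2$ | $\frac{\rho dR}\tau\sqrt{\frac L\varepsilon}+\frac{\rho^2d\sigma^2R^2}{\tau^2\varepsilon^2}$ | $\frac{\rho R}\tau\sqrt{\frac{DS}\varepsilon}+\frac{D\sigma^2R^2}{\tau^2\varepsilon^2}$ |
| $p=1$ | $\frac\rho\tau\sqrt{\frac{dL\Theta\log d}\varepsilon}+\frac{\rho^2\sigma^2\Theta\log d}{\tau^2\varepsilon^2}$ | $\frac\rho\tau\sqrt{\frac{S\Theta\log d}\varepsilon}+\frac{\sigma^2\Theta\log d}{\tau^2\varepsilon^2}$ |

*Table 1. Number of evaluations, up to constants. Here $D=\min\{\max(1,D_H(\lambda)),\,S/\lambda\}\le d$ and $\lambda=\tau^2\varepsilon/(24R^2)$.*

**Optimality.** Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$, and put $\lambda_j=0$ for $j>d$. Consider all problems that satisfy Assumptions 1–3 with some finite $L$, have $\|x^*\|\le R$ and curvature at most $S$, and admit an envelope with these eigenvalues.

In each round, a randomized adaptive algorithm chooses any two points and observes their values for a fresh sample. Let $N^*$ be the least number of rounds that gives an $\varepsilon$-optimal output with probability $2/3$ on every such problem. With $\lambda=\tau^2\varepsilon/(24R^2)$, put
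$$Q=\frac{SR^2}\varepsilon,\qquad D_*=\max_j\ j\min\{1,\lambda_j/\lambda\}.$$
Then $D_*/2\le D_H(\lambda)\le(1+\log d)D_*$.

**Theorem 3.3.** There are absolute constants $c_*,C_*>0$ such that the following hold.

(a) Let $X=D_*\sigma^2R^2/(\tau\varepsilon)^2$ and $K=\lceil C_*\log(e+X)\rceil$. If $\lambda_{2K}\ge C_*\varepsilon/R^2$ and $Q\ge C_*D_*$, then
$$N^*\ge c_*\frac{D_*\sigma^2R^2}{\tau^2\varepsilon^2}.$$

(b) Let $\rho\ge2$, $D_*>0$ and $C_*D_*\le\tau^2Q\le D_*^3$, and let $K=\lceil C_*\tau^{-1}\log^2Q\rceil$. If $\lambda_{2K}\ge C_*\sqrt{Q/D_*}\,\varepsilon/R^2$, then, even for $\sigma=0$,
$$N^*\ge\frac{c_*}{\log^4Q}\cdot\frac{\rho R}\tau\sqrt{\frac{D_*S}\varepsilon}.$$

*Sketch of proof.* The solution is indicated by a signal of slope $\tau\varepsilon/R$ in a space of effective dimension $D_*$. Additive noise hides this signal, which gives (a). For (b), we add a function of few variables whose stationary points are hard to reach. Its gradient permits a large noise under Assumption 3. See Section 4.3.

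For example, let $\lambda_j=j^{-a}$ with $a>1$, let $S\asymp1$, and let $d\ge\lambda^{-1/a}\ge1$. Then $D_H(\lambda)\asymp D_*\asymp\lambda^{-1/a}$, and Theorem 3.2 uses on the order of
$$\rho\Big(\frac{R^2}{\tau^2\varepsilon}\Big)^{\frac{a+1}{2a}}+\frac{\sigma^2}\varepsilon\Big(\frac{R^2}{\tau^2\varepsilon}\Big)^{\frac{a+1}a}\tag{3.2}$$
evaluations. As $\varepsilon\to0$, the second term is optimal up to a constant. The first is optimal up to $\log^4Q$ when $a<3$ and $\rho\ge2$. In particular, a rate $R\sum_j\sqrt{\lambda_j/\varepsilon}$, of the kind given in [19] for noiseless convex problems, is impossible in our class.

We do not claim that the first term is optimal for exact evaluations, or outside the range in (b).

## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.1

All iterates have finite second moments, by induction. Write $\nabla_k=\nabla f_\alpha(y_k)$ and
$$Z_k=\tfrac\gamma2\|\nabla_k\|^2+3S\gamma^2\sigma_\alpha^2 .$$
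The condition on $\gamma$ and (2.1) give
$$3S\gamma^2W(y_k)\le Z_k,\qquad 3Db_k^2W(y_k)\le A_{k+1}Z_k.\tag{4.1}$$

**Gradient step and mixing.** Lemma 2.4(i) with $F=f_\alpha$ yields
$$\mathbb E\bar f(x_{k+1})\le\mathbb E\big[\bar f(y_k)-\gamma\|\nabla_k\|^2+Z_k\big].\tag{4.2}$$
Proposition 2.1 and Lemma 2.3 yield
$$A_k\mathbb E\bar f(y_k)\le A_k\mathbb E\bar f(x_k)+b_k\mathbb E\big[\langle\nabla_k,z_k-x^*\rangle-\tau\bar f(y_k)+\alpha^2S\big].\tag{4.3}$$

**The sequence $z_k$.** For each rule, we give $\Psi_k\ge0$ such that
$$\mathbb E\big[\Psi_{k+1}+b_k\langle\nabla_k,z_k-x^*\rangle\big]\le\Big(1+\frac{2\lambda b_k}\tau\Big)\mathbb E\Psi_k+\mathbb E\Big[\frac{\tau b_k}2\bar f(y_k)+A_{k+1}Z_k\Big].\tag{4.4}$$

For (Eu), let $\Pi=H(H+\lambda I)^{-1}$ and $\Psi_k=\frac12\langle z_k-x^*,\Pi(z_k-x^*)\rangle$. Then $\Psi_0\le\Theta$. This quadratic has a $1$-Lipschitz gradient and curvature at most $D$. Hence Lemma 2.4(i) and (4.1) give
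$$\mathbb E\Psi_{k+1}\le\mathbb E\big[\Psi_k-b_k\langle\nabla_k,\Pi(z_k-x^*)\rangle+A_{k+1}Z_k\big].$$
Moreover, $(I-\Pi)H(I-\Pi)=\lambda\Pi(I-\Pi)\preceq\lambda\Pi$. The envelope inequality in Lemma 2.3 therefore gives
$$\langle\nabla_k,(I-\Pi)(z_k-x^*)\rangle\le2\sqrt{\lambda\bar f(y_k)\Psi_k}\le\frac\tau2\bar f(y_k)+\frac{2\lambda}\tau\Psi_k .$$
These two bounds prove (4.4).

For (Mi), let $\Psi_k=V(z_k,x^*)$. The standard mirror descent inequality [10] reads
$$\Psi_{k+1}\le\Psi_k-b_k\langle g_k,z_k-x^*\rangle+\tfrac12b_k^2\|g_k\|_q^2 .$$
Now (4.4) follows from Lemma 2.4(ii) and (4.1).

For (An), Young's inequality and (2.1) give
$$b_k\langle\nabla_k,x_0-x^*\rangle\le\frac{\gamma A_{k+1}}2\|\nabla_k\|^2+\frac{b_k^2R^2}{2\gamma A_{k+1}}\le A_{k+1}Z_k+\lambda\gamma\Theta .$$
Thus $\Psi_k=(N-k)\lambda\gamma\Theta$ satisfies (4.4), with $1$ in place of $1+2\lambda b_k/\tau$. The condition $\lambda A_N\le\tau^2/6$ implies $(\lambda\gamma N)^2\le8/3$, so $\Psi_0\le2\Theta$.

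**Conclusion.** Let $\mathcal L_k=\mathbb E[A_k\bar f(x_k)+\Psi_k]$. Multiply (4.2) by $A_{k+1}$ and add (4.3) and (4.4). The inner products and the terms in $\|\nabla_k\|^2$ cancel. By (2.1), so do the terms in $\bar f(y_k)$. We obtain
$$\mathcal L_{k+1}\le(1+2\lambda b_k/\tau)\mathcal L_k+b_k\alpha^2S+6S\gamma^2\sigma_\alpha^2A_{k+1}.$$
We have $\sum_{k<N}b_k=2A_N/\tau$ and $\sum_{k<N}A_{k+1}=A_N(N+2)/3$. The product of the growth factors is at most $e^{4\lambda A_N/\tau^2}\le2$, and these factors are absent for (An). In all three cases,
$$\mathcal L_N\le2\Theta+A_N\big(4\alpha^2S/\tau+4S\gamma^2\sigma_\alpha^2(N+2)\big).$$
Finally, $\mathbb Ef(\hat x)-f^*=\mathbb E\bar f(x_N)\le\mathcal L_N/A_N$. $\square$

### 4.2. Proof of Theorem 3.2

The choice of $\gamma$ gives $A_N=8\Theta/\varepsilon$, so $\lambda A_N=\tau^2/6$. Since $136^2\ge128\cdot144$, we also have $\gamma\le1/(12\rho S)$.

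In Theorem 3.1, the first term equals $\varepsilon/4$ and the third is at most $\varepsilon/4$. The second is at most $768D\Theta\sigma_\alpha^2/(\tau^2\varepsilon N)$. Each of the two parts of $\sigma_\alpha^2$ contributes at most $\varepsilon/4$ to it, because $147^2\ge7\cdot3072$. $\square$

### 4.3. Proof of Theorem 3.3

Below, $c$ and $C$ denote absolute constants that do not depend on $C_*$, which is chosen last. We write $[F]_1=\sup\|\nabla F\|$, and $[F]_2$ for the essential supremum of the nuclear norm of $\nabla^2F$. Given a center $\bar x$, let $\partial F(x)=\langle\nabla F(x),x-\bar x\rangle$.

Let $\eta$ be a smooth even function that is nonincreasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and equal to $0$ on $[1,\infty)$. Let $\psi(t)=0$ for $t\le0$, $\psi(t)=t^2/2$ on $[0,1]$, and $\psi(t)=t-\frac12$ for $t\ge1$. Then
$$0\le\psi'\le1,\qquad\psi'^2\le2\psi,\qquad t\psi'(t)\ge\psi(t).$$

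**A smooth binary counter.** We combine the gated chains of [3] with the reuse of coordinates found in Klee–Minty cubes [13]. See [2] for earlier work on the hardness of finding stationary points in low dimension.

Fix integers $J\ge2$ and $k\ge1$, and let $h=\lceil\log_2J\rceil$. Each binary word $s$ of length $i=|s|<J$ has a unit vector $\omega_s\in\mathbb R^k$, its *key*, and a variable $u_s\in\mathbb R^k$, its *register*. If $2^i<1/\tau$, the word has a register of its own. Otherwise all words of length $i$ share one register. The vector $u$ of all registers has dimension at most $k(2/\tau+J)$. Define
$$\ell_s=\|2^iu_s-\omega_s\|,\qquad a_s=\eta(4\ell_s),\qquad a_s'=\eta(2\ell_s),$$
$$P_s=2+\psi(\|2^iu_s\|-1)-\psi(\ell_s)\in[0,2],$$
$$G_s=a_{s0}\,a_{s01}\cdots a_{s01^{h-1}},\qquad\mu_s=1-(1-a_s')(1-G_s).$$
Here $a_s=1$ when $|s|\ge J$. Put $\Delta_i=2(J-i)2^{-i}$, let $M_s=0$ for $|s|=J$, and set
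$$M_s=(1-a_s)M_{s0}+a_s(M_{s1}+\Delta_{i+1})+2^{-i}\mu_sP_s.\tag{4.5}$$
Let $M=M_\varnothing$. Let $U$ be the sum of $2^{-i}\psi(\|2^iu_s\|-1)$ over the distinct registers.

The center $\bar u$ equals $2^{-i}\omega_s$ in unshared registers and $0$ in shared ones. Thus $\|\bar u\|^2\le2$ and $U(\bar u)=0$. We say that $u$ *hits* $\omega_s$ if $\ell_s^2<1/2$.

**Lemma 4.1.**

(i) $0\le M\le2J$, $\ [M]_1\le CJ^2$, $\ [M]_2\le CkJ^22^J$, $\ [U]_1^2\le2/\tau+J$, and $[U]_2\le Ck(2^J+\tau^{-2})$.

(ii) For every $\chi\in[0,1]$, $\ \partial U-\chi\,\partial M\ge U-C\chi J^2\tau$.

(iii) $\|\nabla(U-M)\|\ge1/8$ wherever $a_\varnothing<1$.

(iv) There are deterministic integers $j_s\ge1$ with $j_\varnothing\ge2^J/4$, and functions $M^{(j)}$ for $j\ge1$, with two properties. First, $M^{(j)}$ involves only the keys with $j_s\le j$. Second, $M(u)=M^{(j)}(u)$ whenever $u$ hits no key with $j_s\ge j$.

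The proof is in Appendix B.

**Parameters.** In case (b), set
$$X=\frac{\sqrt{D_*Q}}\tau\in[\sqrt Q,Q],\qquad\Gamma^2=\frac QX\in[1,D_*],\qquad k=\lceil40\log Q\rceil .$$
Let $J$ be the largest integer with $2^J\le cX/k$, and let $\delta=c/J^2$. Since $Q$ is large, $2\le J\le\log_2Q$. In case (a) there is no counter: we take $M=U=0$, $J=0$, $\Gamma=1$ and $k=K$.

In both cases $\lambda_{2K}\ge\lambda$. Hence an index $j^*$ attaining $D_*$ satisfies $j^*\ge D_*\ge2K$. Let $n=j^*-K$ and $m=c\min\{1,\lambda_{j^*}/\lambda\}$. Then $cD_*\le mn\le D_*$.

**The hard function.** Write $x=(w,y,u)$ with $w\in\mathbb R^k$ and $y\in\mathbb R^n$. The pair $(w,u)$ has dimension at most $K$, and any remaining coordinates are ignored. Fix a unit vector $\omega\in\mathbb R^k$ and a vector $\theta\in\mathbb R^n$ with $\frac12\le\|\theta\|\le2$. The center is $\bar x=(\omega,\theta/\|\theta\|,\bar u/\Gamma)$, so $\|\bar x\|\le2$. Define
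$$r=\sqrt{1+\|w\|^2+m\|y\|^2},\qquad t=4\langle\theta,y\rangle,\qquad B_0=(1-\eta(r/6))\,t\,\eta(t/r),$$
$$B_1=20\big(r-t+B_0+C_0\psi(r-2)\big),\qquad B_2=\sqrt{1+48\|w-\omega\|^2}-2,$$
$$B=B_2+\psi(B_1-B_2),\qquad\chi=1-\eta(2\|w-\omega\|),$$
$$\varphi=\chi\,(2-\delta M(\Gamma u))+\delta U(\Gamma u)+3\tau B,\qquad F=\psi(\varphi).$$
The absolute constant $C_0$ is fixed in the next step. The objective is $f(x)=4\varepsilon F(2x/R)$.

**Quasar-convexity.** Cauchy–Schwarz gives $|\partial r-r|\le\sqrt3$. Also $\partial t=t-4\|\theta\|$. Hence
$$\partial(r-t)\ge r-t+2-\sqrt3.$$

As a function of $(r,t)$, $B_0$ has bounded first and second derivatives. It is supported in $\{r\ge3,\ |t|\le r\}$ and is $1$-homogeneous for $r\ge6$. By Euler's identity, $|\partial B_0-B_0|\le C\,\mathbf 1_{r\ge3}$. On the other hand, $\partial[\psi(r-2)]-\psi(r-2)\ge\frac12\mathbf 1_{r\ge3}$. Choosing $C_0$ large therefore gives $\partial B_1\ge B_1+1$.

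By convexity, $\partial B_2\ge B_2+1$. With $\pi=\psi'(B_1-B_2)\in[0,1]$, we get
$$\partial B=(1-\pi)\partial B_2+\pi\partial B_1\ge B_2+\pi(B_1-B_2)+1\ge B+1.$$
We have $B\ge B_2\ge-1$, and $B_2>0$ wherever $\chi>0$. Thus $B+1\ge\chi+\tau B$ everywhere. Since $\partial\chi\ge0$ and $\delta M\le1$, Lemma 4.1(ii) gives
$$\partial\varphi\ge\delta U-\tau\chi+3\tau(\chi+\tau B)\ge\tau\varphi .$$
It follows that $\partial F\ge\tau\varphi\psi'(\varphi)\ge\tau F$. At $\bar x$ we have $\chi=U=0$ and $B\le\partial B-1=-1$, so $F(\bar x)=0$. Assumption 1 holds with $x^*=R\bar x/2$.

**Envelope and curvature.** As a function of $(w,\sqrt m\,y,t)$, both $B$ and its gradient are $C$-Lipschitz. With Lemma 4.1(i) and $\psi'^2\le2\psi$, this gives
$$\langle\nabla F,e\rangle^2\le2F\cdot C\big(\|e_w\|^2+\Gamma^2\tau^{-1}\|e_u\|^2+\tau^2\langle\theta,e_y\rangle^2+\tau^2m\|e_y\|^2\big).$$
After scaling, this envelope has at most $K+1$ eigenvalues bounded by $\lambda_{2K}$, and $n-1$ eigenvalues equal to $Cm\lambda\le\lambda_{j^*}$. The others vanish. It can thus be enlarged to an envelope with the prescribed spectrum.

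In the same way,
$$[F]_2\le[\varphi]_1^2+[\varphi]_2\le C(k+mn)+Ck\Gamma^2(2^J+\tau^{-2}),$$
where the last term is absent in case (a). We have $k+mn\le2D_*\le2Q/C_*$. In case (b), we also have $k\Gamma^22^J\le cQ$ and $k\Gamma^2\tau^{-2}\le Q/\sqrt{C_*}$. Hence $[F]_2\le Q/16$, and $f$ has curvature at most $S$.

**The oracle.** Let $\Phi(x)=\eta(r/6)\,y$ and $\zeta\sim\mathcal N(0,I_n/n)$. Before scaling, a sample is the function
$$F(x)+\nu\beta(x)\langle\zeta,\Phi(x)\rangle .$$
In case (a), take $\beta=1$ and $\nu=c\sigma R/\varepsilon$; we may assume $\sigma>0$. In case (b), take
$$\beta=(1-a_\varnothing(\Gamma u))\,(1-\eta(2\|w-\omega\|^2)),\qquad\nu=c\delta\Gamma .$$
Assumption 2 holds for some finite $L$. On the support of $\Phi$ we have $\|y\|^2\le36/m$. So the gradient of the noise has mean zero and second moment at most $C\nu^2(1+\Gamma^2/(mn))\le C\nu^2$. This proves Assumption 3 in case (a).

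In case (b), the gradient of the noise vanishes where $\beta=0$. Where $\beta>0$, we have $\chi=1$, $\varphi\ge1$ and $a_\varnothing<1$. There, Lemma 4.1(iii) gives $\|\nabla F\|\ge\delta\Gamma/8$. Assumption 3 thus holds with $\rho=2$ and $\sigma=0$.

**What an algorithm can learn.** Draw $\omega$ and all keys independently and uniformly from $\{\pm k^{-1/2}\}^k$, and draw $\theta\sim\mathcal N(0,I_n/n)$. Let $N\le c\,mn\nu^2/\tau^2$. In case (b), also let $N\le2^J/4$.

Call a query in round $j$ *typical* if $\|w-\omega\|^2\ge\frac12$, if $|t|\le r/2$, and if $\Gamma u$ hits no key with $j_s\ge j$. At a typical query, $\beta=\chi=1$ and $\varphi\ge1$. Also $B_1\ge10r\ge B_2+1$, so $B=B_1-\frac12$. The answer is therefore
$$\tfrac32+\delta(U-M^{(j)})(\Gamma u)+3\tau\big(20r+20C_0\psi(r-2)-\tfrac12\big)+\langle\nu\zeta_j-240\tau\theta,\Phi(x)\rangle .\tag{4.6}$$
Consider the ideal run in which every answer is given by (4.6). If all its queries are typical, it coincides with the true run.

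In the ideal run, the queries of round $j$ are independent of $\omega$ and of the keys with $j_s\ge j$. The output is independent of $\omega$. For a fixed vector $e$, the event $\|e-\omega\|^2<\frac12$ implies $\langle e,\omega\rangle>\|e\|/\sqrt2$. By Hoeffding's inequality, it has probability at most $e^{-k/4}$. The same bound applies to each key.

Now condition on the keys and on the seed of the algorithm. Round $j$ reveals $\Pi_j(\nu\zeta_j-240\tau\theta)$, where $\Pi_j$ is an orthogonal projector of rank at most $2$ determined by the past. By Bayes' formula, the posterior of $\theta$ is $\mathcal N(\hat\theta_j,\Sigma_j)$ with
$$\Sigma_j^{-1}=n\Big(I+\frac{(240\tau)^2}{\nu^2}\sum_{l\le j}\Pi_l\Big).$$
Since $(I+Y)^{-1}\succeq I-Y$ for $Y\succeq0$,
$$\mathbb E\|\hat\theta_N\|^2=1-\mathbb E\operatorname{tr}\Sigma_N\le\frac{CN\tau^2}{n\nu^2}.$$
By Doob's inequality, $\max_j\|\hat\theta_j\|\le\sqrt m/16$ except with probability $CN\tau^2/(mn\nu^2)$. Since $\Sigma_j\preceq I/n$, each query of round $j$ satisfies $|\langle\theta-\hat\theta_{j-1},y\rangle|\le\sqrt m\|y\|/16$ except with probability $2e^{-mn/512}$. These two bounds imply $|t|\le r/2$. Finally, Chebyshev's inequality gives $\|\theta\|\in[\frac12,2]$ except with probability $4/n$.

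The exceptional events have total probability at most
$$(2N+1)\big(2^Je^{-k/4}+2e^{-mn/512}\big)+\frac{CN\tau^2}{mn\nu^2}+\frac4n\le\frac1{10}.$$
Outside them, the output has $\chi=1$, so $F\ge\frac12$ and $f-f^*\ge2\varepsilon$. Hence every $N$-round algorithm fails with probability at least $9/10$ on some admissible instance.

**Conclusion.** In case (a), $mn\nu^2/\tau^2\ge cX$, which proves the claim. In case (b), the argument applies to $N_0=\lfloor cX/\log^4Q\rfloor$ rounds.

To obtain the factor $\rho$, we use Bernoulli noise as in [1]. Multiply each sample by $(\rho/2)\epsilon$, where $\epsilon$ is an independent Bernoulli variable with mean $2/\rho$. The mean $f$ is unchanged, and Assumption 3 holds with constants $(\rho,0)$. By Markov's inequality, an algorithm with at most $\rho(N_0+1)/20$ rounds receives more than $N_0$ samples with $\epsilon=1$ with probability at most $1/10$. Outside this event it can be simulated with $N_0$ rounds of the previous oracle. On some instance, it therefore succeeds with probability at most $1/5$. $\square$

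## 5. Example: generalized linear models

Consider the loss $f(x)=\frac1n\sum_{i=1}^n(\varsigma(\langle a_i,x\rangle)-\varsigma(\langle a_i,x^*\rangle))^2$, and let $\Sigma=\frac1n\sum_ia_ia_i^\top$. Suppose that $0<c_1\le\varsigma'\le c_2$. Suppose also that each scalar loss $t\mapsto(\varsigma(t)-\varsigma(\langle a_i,x^*\rangle))^2$ has second derivative at most $c_3$ in absolute value.

The mean value theorem gives Assumption 1 with $\tau=\min\{1,2c_1/c_2\}$. By Cauchy–Schwarz, $H=2c_2^2\Sigma$ is an envelope. We can take $S=c_3\operatorname{tr}\Sigma$.

If $\|a_i\|\le1$, the number of evaluations in Theorem 3.2 does not depend on $d$. If the eigenvalues of $\Sigma$ decay like $j^{-a}$, it is given by (3.2). The Euclidean bound of [9] grows linearly in $d$ on the same problems.

## Appendix A. Technical lemmas

**Proof of Lemma 2.3.** The curvature and Lipschitz bounds are preserved by averaging. Unbiasedness follows from Gaussian integration by parts [15]. Jensen's inequality gives the bound on $\|\nabla f_\alpha-\nabla f\|^2$ and the envelope inequality.

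For the last claim, apply Assumption 1 at $x+\alpha v$ and take expectations. Gaussian integration by parts gives
$$\mathbb E\langle\nabla f(x+\alpha v),\alpha v\rangle=\alpha^2\,\mathbb E\operatorname{tr}\nabla^2f(x+\alpha v)\le\alpha^2S.\qquad\square$$

**Proof of Lemma 2.4.** We first show that, for any fixed vector $G$,
$$\mathbb EF(x-\langle G,v\rangle v)\le F(x)-\langle\nabla F(x),G\rangle+\tfrac52K\|G\|^2.\tag{A.1}$$
By mollification, we may assume $F\in C^2$. Write $G=\|G\|e$ with $\|e\|=1$, and $v=v_1e+v_\perp$. The trace of $\nabla^2F$ on $e^\perp$ is at most $2K$. The heat equation on $e^\perp$ thus gives $\mathbb EF(x'+tv_\perp)\le F(x')+Kt^2$ for all $x'$ and $t$. Conditionally on $v_1$, the left side of (A.1) is then at most
$$F(x-v_1^2G)+Kv_1^2\|G\|^2\le F(x)-v_1^2\langle\nabla F(x),G\rangle+K\big(\tfrac12v_1^4+v_1^2\big)\|G\|^2.$$
Averaging over $v_1$ proves (A.1).

Now let $G=\nabla f(y,\xi)$. Then $g=(\langle G,v\rangle+r)v$ with $|r|\le\alpha L(\xi)\|v\|^2/2$. Put $x'=x-c\langle G,v\rangle v$. Smoothness and Young's inequality give
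$$\begin{aligned}
F(x-cg)&\le F(x')-cr\langle\nabla F(x),v\rangle+\ell c^2\|v\|^2\big(|r\langle G,v\rangle|+\tfrac12r^2\big)\\
&\le F(x')-cr\langle\nabla F(x),v\rangle+\frac{c^2}2\Big(K\langle G,v\rangle^2+\frac{\ell^2}K\|v\|^4r^2+\ell\|v\|^2r^2\Big).
\end{aligned}$$
Use (A.1) for $cG$, together with $\mathbb E\|v\|^6\le15d^3$ and $\mathbb E\|v\|^8\le105d^4$. This yields
$$\mathbb EF(x-cg)\le F(x)-c\langle\nabla F(x),\mathbb Eg\rangle+3Kc^2\big(\mathbb E\|G\|^2+5(\alpha Ld\Lambda)^2\big).$$
Assumption 3 and Lemma 2.3 give $\mathbb E\|G\|^2\le2\rho\|\nabla f_\alpha(y)\|^2+2\rho\alpha^2L^2d+\sigma^2$. This proves (i).

For (ii), Cauchy–Schwarz in $v$ gives
$$\tfrac12\mathbb E\|g\|_q^2\le\mathbb E\big[(\langle G,v\rangle^2+r^2)\|v\|_q^2\big]\le D\Big(\sqrt3\,\mathbb E\|G\|^2+\tfrac{\sqrt{105}}4\alpha^2L^2d^2\Big)\le3DW(y).\qquad\square$$

## Appendix B. The counter: proof of Lemma 4.1

Regard $M$ as a polynomial in the variables $a_s,a'_s\in[0,1]$ and $P_s\in[0,2]$. Since $\Delta_i=2\Delta_{i+1}+2^{1-i}$, induction in (4.5) gives $0\le M_s\le\Delta_{|s|}$. In particular, $M_{s1}+\Delta_{i+1}-M_{s0}\ge0$. Hence $M$ is nondecreasing in each variable.

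The coefficient of $P_s$ in $M$ is $2^{-i}p_s\mu_s$. Here $p_s$ is a product over the proper prefixes $s'$ of $s$, with factor $a_{s'}$ if the next letter is $1$ and $1-a_{s'}$ otherwise. Note that $\sum_{|s|=i}p_s=1$.

**(i)** The functions $a_s,a_s',P_s$ satisfy $[\cdot]_1\le C2^i$ and $[\cdot]_2\le Ck4^i$. Since $2^h\le2J$, we get $[\mu_s]_1\le CJ2^i$ and $[\mu_s]_2\le CkJ^24^i$. Let $e_l(i)=\max_{|s|=i}[M_s]_l$. The product rule in (4.5) gives
$$e_1(i)\le e_1(i+1)+CJ,\qquad e_2(i)\le e_2(i+1)+C2^ie_1(i+1)+CkJ^22^i.$$
Summing proves the bounds on $M$. A register of depth $i$ contributes at most $1$ to $[U]_1^2$ and at most $Ck2^i$ to $[U]_2$. This proves the bounds on $U$.

**(ii)** We treat each register separately. Write $U_s=\psi(\|2^iu_s\|-1)$. This function is convex and vanishes at the center, so $\partial U_s\ge U_s$.

In an unshared register, $\partial a_s\le0$ and $\partial a_s'\le0$. By the monotonicity of $M$, the contribution to $\partial U-\chi\partial M$ is at least
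$$2^{-i}\big((1-\chi p_s\mu_s)\,\partial U_s+\chi p_s\mu_s\,\partial[\psi(\ell_s)]\big)\ge2^{-i}U_s,$$
because $\partial[\psi(\ell_s)]\ge\psi(\ell_s)\ge U_s$.

In a shared register, the center is $0$. If $\|2^iu_s\|\le2$, the contribution to $\partial M$ is at most $2^{1-i}[M]_1$. Otherwise all cutoffs of this register vanish locally. Only the $P_s$ of depth $i$ then contribute, and $\partial P_s\le2$. In both cases the contribution to $\partial M$ is at most $CJ^22^{-i}$. The sum of $2^{-i}$ over the shared registers is at most $2\tau$, which proves (ii).

**(iii)** Walk down from the empty word. Move from $s$ to $s0$ if $a_s=0$, and to $s1$ if $a_s=1$. Stop when $0<a_s<1$ or $|s|=J$. Let $s$ be the last visited word with $a_s<1$, and let $i=|s|$. Freeze every register except $u_s$.

If $a_s>0$, then $a_s'=1$ nearby. If $a_s=0$, the rest of the walk visits $s0,s01,\dots$, and all these words have $a=1$, so $G_s=1$. In both cases $\mu_s=1$ locally.

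Unrolling (4.5) along the walk gives
$$M=M_s+\text{const}+\sum_{s'}2^{-|s'|}\mu_{s'}P_{s'},$$
where $s'$ ranges over the proper prefixes of $s$. If $a_{s'}=1$, then $\mu_{s'}=1$. If $a_{s'}=0$, then $G_{s'}$ can depend on $u_s$ only through a factor of depth $i$. Either this factor is $a_s$, or the walk has already left the branch $s'0,s'01,\dots$, in which case an earlier factor of $G_{s'}$ is zero. So, locally in $u_s$,
$$U-M=\text{const}+2^{-i}\psi(\ell_s)-b\,\eta(4\ell_s)\qquad\text{for some }b\ge0.$$
Since $a_s<1$, we have $\ell_s>1/8$. The derivative in the unit radial direction is at least $\psi'(\ell_s)\ge1/8$.

**(iv)** Let $T_l=0$ for $l\le0$, and $T_l=1+T_{l-1}+\dots+T_{l-h}$ for $l\ge1$. Then $T_l=2T_{l-1}-T_{l-1-h}$ for $l\ge2$. Hence $T_l\le2^{l-1}$, and
$$2^{-J}T_J\ge\tfrac12-J2^{-h-2}\ge\tfrac14 .$$
Define
$$o_\varnothing=0,\qquad j_s=o_s+T_{J-|s|},\qquad o_{s0}=o_s,\qquad o_{s1}=j_s.$$
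Thus $j_\varnothing=T_J\ge2^J/4$. Obtain $M^{(j)}$ from $M$ by setting $a_s=a_s'=0$ whenever $j_s\ge j$, and $P_s=0$ whenever $j_s>j$. It involves only keys with $j_s\le j$.

Suppose that $u$ hits no key with $j_s\ge j$. Then the first substitution changes nothing. Let $j_s>j$, so that $\mu_s=G_s$.

- If $|s|<J-1$, the last factor $a_{s'}$ of $G_s$ with $|s'|<J$ has $j_{s'}=j_s-1\ge j$. It therefore vanishes.
- If $|s|=J-1$, then $o_s=j_s-1\ge j\ge1$. So $s$ has a prefix $s'1$ with $j_{s'}=o_s$, and the factor $a_{s'}$ of $p_s$ vanishes.

In both cases the coefficient of $P_s$ is zero. Hence $M(u)=M^{(j)}(u)$. $\square$

## References

1. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
2. S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT, 2020.
3. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
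4. A. Dieuleveut, N. Flammarion, F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. JMLR, 2017.
5. Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
6. J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
7. M. Even et al. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. NeurIPS, 2021.
8. A. A. Farzin, Y.-M. Pun, P. Braun, I. Shames. Minimisation of quasar-convex functions using random zeroth-order oracles. arXiv:2505.02281.
9. E. Gbaguidi, J. Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965.
10. E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. SIAM J. Optim., 2022.
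11. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. JMLR, 2018.
12. O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
13. V. Klee, G. Minty. How good is the simplex algorithm? Inequalities III, 1972.
14. S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
15. Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.
16. Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
17. E. M. Saad, W.-C. Lee, F. Orabona. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060. (Lower bounds for quasar-convex functions with stochastic gradients, the first-order counterpart of Theorem 3.3(a).)
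18. J.-K. Wang, A. Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. ICLR, 2023.
19. P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.
20. Q. Zhang, A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742.
21. T. Zhang. Learning bounds for kernel regression using effective data dimensionality. Neural Comput., 2005.
22. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
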